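# When is a generalised posterior never worse than the prior? Superharmonic weights for surrogate error of unknown size

Claude

*Autonomous unpublished manuscript*

**Abstract.** A posterior computed from an inaccurate surrogate can have a worse expected log score than the prior. We ask which weighted cross-entropy posteriors exclude this, for every prior, every non-linear surrogate and every size of the error. We consider mixtures of centred errors that are isotropic or unimodal elliptical, knowing only a lower bound $\rho$ on their effective rank. For integer $\rho$, a dynamic weight with concave loss has the guarantee if and only if its pseudo-likelihood is superharmonic in $\mathbb R^\rho$. The proof extends an inequality given by Newton's shell theorem to anisotropic distributions. For the inverse multi-quadratic weight the criterion is $\rho\ge4$ and $\beta q^2\le(\sqrt\rho+\sqrt{\rho-4})^2$. No static weight has the guarantee, and in observation dimension one or two no rule that uses the data has it. We also identify the largest weight with the guarantee. It comes within a constant of the oracle log score exactly when $\rho$ exceeds the parameter dimension by more than two.

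## 1 Introduction

Surrogate forward operators make Bayesian inverse problems affordable, but their error is rarely known. One response is to estimate the error and include it in the likelihood (see Schneider and Helin, 2026, for an optimised version). Reimann et al. (2026a) instead downweight the likelihood according to the residual, using the weighted cross-entropy (WCE) of Duran-Martin et al. (2024). They prove global bias robustness and bounds in Hellinger distance. Reimann et al. (2026b) carry the construction over to particle filters.

These results do not say whether the update is better than no update. In Table 3 of Reimann et al. (2026a), the prior has an average negative log posterior density (NLPD) of $1.39$ at the true parameter. The regular posterior with the mean Gaussian process (GP) surrogate scores $3.02$, and one tuned, provably robust WCE posterior scores $1.88$. Both would have done better by discarding the observation. Grünwald and Halpern (2004) study this possibility in other settings. We ask which weights rule it out, however large the surrogate error is.

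**Setup and motivation.** We rescale the observations so that the assumed noise covariance is the identity, and write

$$Y=\widetilde{\mathcal G}(\vartheta)+Z\in\mathbb R^d,\qquad \vartheta\sim\pi_0,\qquad Z\mid\vartheta\sim P_\vartheta .$$

Here $\widetilde{\mathcal G}:T\to\mathbb R^d$ is a measurable surrogate, and $Z$ is the sum of surrogate error and observational noise. The laws $P_\vartheta$ are unknown. We call $(\pi_0,\widetilde{\mathcal G},(P_\vartheta))$ a *problem*.

An *updating rule* returns a probability density $\Lambda(\cdot,y)$ with respect to $\pi_0$. Its *gain* is

$$\mathcal I=\int_T\mathbb E_\vartheta\big[\log\Lambda(\vartheta,Y)\big]\,\pi_0(d\vartheta),$$

the expected reduction in NLPD relative to the prior. We seek rules with $\mathcal I\ge0$.

**Relevance, contribution and structure.** The closest tool is the strong central condition of van Erven et al. (2015), an exponential moment bound on loss differences. Dey et al. (2024) derive e-values from it. Its learning rate depends on the unknown distribution, and they calibrate it by resampling. For the Gaussian loss and $Z\sim\mathcal N(0,\Sigma)$, for instance, it holds exactly for learning rates up to $1/\lambda_{\max}(\Sigma)$. We determine when it holds with no knowledge of the scale and almost none of the shape of the error. Our contributions are

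- a shell inequality for anisotropic errors, and from it a necessary and sufficient condition on dynamic weights (Theorems 3.2 and 3.4),
- impossibility results for arbitrary rules when $d\le2$, and for static weights in every dimension (Theorem 3.6 and Proposition 3.7), and
- an exact tuning threshold for the inverse multi-quadratic (IMQ) weight, together with the largest weight that has the guarantee and its accuracy (Section 4).

The answer is a Stein phenomenon. Superharmonic *priors* yield minimax estimators and predictive densities (Stein, 1981; George et al., 2006), and effective rank above two is the condition of Bock (1975) for shrinkage. Here the prior is arbitrary and the condition falls on the likelihood. For isotropic errors, validity can be checked sphere by sphere, as for e-values under group invariance (Koning, 2023). Anisotropic errors have no such reduction, and they require most of the work.

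Section 2 specifies the errors and weights, and Section 3 contains the main theory. Section 4 treats tuning and weight design. Section 5 compares the results with the published experiment, and Section 6 concludes.

## 2 Generalised Bayesian inversion under error of unknown size

### 2.1 Error classes

The effective rank of a non-zero positive semi-definite matrix is $r(\Sigma)=\operatorname{Tr}\Sigma/\lambda_{\max}(\Sigma)$. For real $1\le\rho\le d$, let $\mathcal P_\rho$ consist of all mixtures of laws of two types:

- **(E)** the law of $\Sigma^{1/2}X$, where $r(\Sigma)\ge\rho$ and $X$ is uniform on the unit ball of the range of $\Sigma$;
- **(S)** the uniform law on a centred sphere in a subspace of dimension at least $\rho$.

The class is closed under scaling and imposes no moment condition. It contains every centred elliptical law with non-increasing density generator and $r(\Sigma)\ge\rho$, including Gaussian and Student laws. The contaminated isotropic Gaussian noise of Reimann et al. (2026b) lies in $\mathcal P_d$.

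**Remark 1.** Suppose the true operator is a centred GP with covariance $k(\vartheta,\vartheta')C$, where $C$ is positive definite. Suppose the emulator is trained on noise-free evaluations, but wrongly assumes $C=\mathrm{Id}$. The conditional mean does not depend on $C$. Given the training data, we therefore have $Z\sim\mathcal N(0,\mathrm{Id}+k_n(\vartheta,\vartheta)C)$, with $k_n$ the conditional kernel. Since $r(\mathrm{Id}+tC)\ge r(C)$ for $t\ge0$, these errors lie in $\mathcal P_{r(C)}$, whatever the amplitude and eigenvectors of $C$.

### 2.2 Weighted cross-entropy posteriors

Let $Q(y,\vartheta)=\|y-\widetilde{\mathcal G}(\vartheta)\|^2$. For a learning rate $\beta>0$ and a weight $w:[0,\infty)\to[0,1]$, the *dynamic* WCE posterior is

$$\Lambda(\vartheta,y)\propto f\big(Q(y,\vartheta)\big),\qquad f=e^{-\varphi},\qquad \varphi(s)=\tfrac\beta2\,w^2(s)\,s .$$

The IMQ weight is $w^2(s)=(1+s/q^2)^{-1}$. The *static* WCE posterior evaluates the weight at $Q(y,\bar\vartheta)$ instead, where $\bar\vartheta$ is the prior mean.

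A weight, with its learning rate, is **$\rho$-safe** if $\mathcal I\ge0$ in every problem with all $P_\vartheta\in\mathcal P_\rho$.

**Assumption 1.** The loss $\varphi$ is non-decreasing, concave and $C^1$ on $[0,\infty)$, and $C^2$ outside a finite set.

Constant weights and the IMQ weight satisfy Assumption 1. The decisive condition is

$$2s\varphi'(s)^2-2s\varphi''(s)\le\rho\,\varphi'(s)\quad\text{outside that finite set}.\tag{$H_\rho$}$$

Equivalently, $m(s)=-s^{\rho/2}f'(s)$ is non-decreasing. For integer $\rho$ and $F(z)=f(\|z\|^2)$ on $\mathbb R^\rho$, we have

$$\Delta F/F=2\big(2s\varphi'^2-2s\varphi''-\rho\varphi'\big),\qquad s=\|z\|^2.\tag{1}$$

Thus $(H_\rho)$ says that $F$ is superharmonic.

Finally, put $R_v(z)=f(\|z+v\|^2)/f(\|z\|^2)$. At the true parameter,

$$\frac1{\Lambda(\vartheta,Y)}=\int_T R_{v(\vartheta')}(Z)\,\pi_0(d\vartheta'),\qquad v(\vartheta')=\widetilde{\mathcal G}(\vartheta)-\widetilde{\mathcal G}(\vartheta').\tag{2}$$

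The strong central condition is the bound $\mathbb E R_v(Z)\le1$ for all $v$.

## 3 Theoretical properties

We first prove an inequality that does not involve the weight. We then characterise safe weights and show that a condition on the dimension cannot be avoided. Whenever $\rho>2$, we write $a=(\rho-2)/2$.

### 3.1 A shell inequality for anisotropic errors

Newton's shell theorem states that, for $Z$ uniform on the centred sphere of radius $t$ in $\mathbb R^n$ with $n\ge3$,

$$\mathbb E\|Z+v\|^{2-n}=\max(t,\|v\|)^{2-n}.\tag{3}$$

On large spheres, an anisotropic Gaussian concentrates near its leading eigenspace, so (3) cannot be applied to it. The following identity allows different spheres to compensate one another.

For $x>0$ and $|u|<1$, let $D(x,u)=1+2xu+x^2$ and define

$$N(x,u)=\tfrac12\big[D(x,u)^{-a}+D(x,-u)^{-a}\big],$$

$$V(x,u)=(a+1)\int_0^x\big(1-(t/x)^{2a}\big)\,t\,\big[D(t,u)^{-a-2}+D(t,-u)^{-a-2}\big]\,dt .$$

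**Lemma 3.1 (Shell identity).** *Let $\rho>2$. The function $V$ is non-negative, even in $u$, and non-decreasing in $x$ and in $|u|$. It satisfies $V\le C_a(1-u^2)^{-a-3/2}$ and*

$$1-N(x,u)=(1-u^2)V(x,u)-(\rho-1)\,u\int_0^uV(x,u')\,du'.\tag{4}$$

*Proof.* The bracket in the definition of $V$ is positive, and it is even and convex in $u$. The factor $(1-(t/x)^{2a})_+$ is non-decreasing in $x$. This gives the first claims. The upper bound follows by integration from $D(t,\pm u)\ge(t-|u|)^2+1-u^2$ and $t\le1+\big|t-|u|\big|$.

Let $\mathcal L=(1-u^2)\partial_u^2-(2a+1)u\,\partial_u$. Direct differentiation, using $(u+x)^2+1-u^2=D$, shows that $D^{-a}$ solves the classical equation

$$\big(x^2\partial_x^2+(2a+1)x\,\partial_x+\mathcal L\big)D^{-a}=0 .$$

So does $N$, which gives $\partial_x(x^{2a+1}\partial_xN)=-x^{2a-1}\mathcal LN$. We integrate twice, using $N(0,u)=1$, and obtain

$$1-N(x,u)=\frac1{2a}\int_0^x\big(1-(t/x)^{2a}\big)\,\mathcal LN(t,u)\,\frac{dt}t .$$

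Replacing $\mathcal LN$ by $\partial_u^2N$ on the right gives $V$. Since $\partial_uN(t,0)=0$, replacing it by $\partial_uN$ gives $\int_0^uV\,du'$. As $2a+1=\rho-1$, this is (4). ∎

**Theorem 3.2 (Anisotropic shell inequality).** *Let $\rho>2$, let $Z$ be of type (E) or (S), and put $S=\|Z\|^2$. For every bounded non-increasing $h\ge0$ and every $v\in\mathbb R^d$,*

$$\mathbb E\left[h(S)\,S\left(\frac{\|Z\|^{\rho-2}}{\|Z+v\|^{\rho-2}}-1\right)\right]\le0.\tag{5}$$

*Proof.* Projecting $v$ onto the span of the support of $Z$ can only increase the left side. We may therefore work in that span, $\mathbb R^n$, where $n\ge\rho$. For type (S), the claim follows from (3) and Jensen's inequality.

For type (E), write $Z_j=\sqrt{\lambda_j}X_j$ with $\lambda_1\ge\dots\ge\lambda_n>0$ and $\sum_j\lambda_j\ge\rho\lambda_1$. If $n=\rho$, all $\lambda_j$ are equal and $Z$ is a mixture of laws of type (S). We therefore assume $n>\rho$, and also $\nu=\|v\|>0$.

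*Step 1: the worst direction is $v=\nu e_1$.* Fix $j\ge2$ and write

$$(Z_1,Z_j)=t(\cos\psi,\sin\psi),\qquad (v_1,v_j)=b(\cos\alpha,\sin\alpha).$$

Condition on $t$ and on the other coordinates of $Z$. This fixes $S$. Because $\lambda_1\ge\lambda_j$, the conditional density of $\psi$ is $g_1(\cos^2\psi)$ for a non-decreasing $g_1$.

We have $\|Z+v\|^2=c+2tb\cos(\psi-\alpha)$, where $c\ge2tb$ depends on neither $\psi$ nor $\alpha$. By convexity, the average of $\|Z+v\|^{-2a}$ over $\psi$ and $\psi+\pi$ is $g_2(\cos^2(\psi-\alpha))$ for a non-decreasing $g_2$.

The integral $\int g_1(\cos^2\psi)\,g_2(\cos^2(\psi-\alpha))\,d\psi$ is largest at $\alpha=0$. Indeed, the superlevel sets of the two factors have measures independent of $\alpha$, and they are nested when $\alpha=0$. Hence we may replace $(v_1,v_j)$ by $(b,0)$. Doing so for each $j$ gives $v=\nu e_1$.

*Step 2: applying the identity.* For $s>z^2$, put

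$$\Psi(s,z)=h(s)\,V\big(\nu/\sqrt s,\ z/\sqrt s\big).$$

By Lemma 3.1, $\Psi$ is non-negative, even in $z$, and non-increasing in $s$. By the symmetry of $Z$, the left side of (5) equals $\mathbb E[h(S)S(N(\nu/\sqrt S,Z_1/\sqrt S)-1)]$. By (4), its negative is

$$\sum_{j\ge2}\mathbb E\big[Z_j^2\,\Psi(S,Z_1)\big]-(\rho-1)\,\mathbb E\Big[Z_1\int_0^{Z_1}\Psi(S,z)\,dz\Big].\tag{6}$$

To justify splitting the expectation, put $U=Z_1/\sqrt S$. Its density is at most $C(1-u^2)^{(n-3)/2}$, and the integrand of the sum is at most $C(1-U^2)^{-(\rho-1)/2}$. The sum is therefore finite, since $n>\rho$. The second integrand is non-negative.

*Step 3: comparing the two terms.* For $H\ge0$ even in its second argument, Tonelli's theorem and the substitution $\xi^2=x^2+\delta$ give

$$\int_{\mathbb R}\xi\int_0^\xi H(\xi^2,x)\,dx\,d\xi=\frac12\int_{\mathbb R}\int_0^\infty H(x^2+\delta,x)\,d\delta\,dx.\tag{7}$$

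This is a version of the usual size-biasing identity for $\chi^2$ variables. Define the non-increasing function

$$J(\lambda)=\frac12\,\mathbb E\int_0^{1-\|X\|^2}\Psi(S+\lambda\delta,Z_1)\,d\delta\ \ge0 .$$

Apply (7) in the coordinate $X_1$, holding the others fixed, with

$$H(t,x)=\mathbf 1\Big\{t+\sum_{i\ne1}X_i^2\le1\Big\}\,\Psi\Big(\lambda_1t+\sum_{i\ne1}Z_i^2,\ \sqrt{\lambda_1}\,x\Big).$$

This shows that the last expectation in (6) equals $\lambda_1J(\lambda_1)$. For $j\ge2$, apply (7) in the coordinate $X_j$ with

$$H(t,x)=\mathbf 1\Big\{t+\sum_{i\ne j}X_i^2\le1\Big\}\,\Psi\Big(\lambda_jt+\sum_{i\ne j}Z_i^2,\ Z_1\Big).$$

This gives $\mathbb E[Z_j^2\Psi(S,Z_1)]=\lambda_jJ(\lambda_j)$. Consequently (6) equals

$$\sum_{j\ge2}\lambda_jJ(\lambda_j)-(\rho-1)\lambda_1J(\lambda_1)\ \ge\ \Big(\sum_{j\ge1}\lambda_j-\rho\lambda_1\Big)J(\lambda_1)\ \ge\ 0.\qquad∎$$

### 3.2 Characterisation of safe weights

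Necessary conditions come from priors with one rare alternative.

**Lemma 3.3 (Rare alternative).** *Let $\pi_0=(1-\varepsilon)\delta_0+\varepsilon\delta_1$ and $\Lambda(\vartheta,y)\propto\ell(\vartheta,y)>0$. Suppose that $B(y)=\ell(1,y)/\ell(0,y)$ and the laws of $Y$ at the two atoms do not depend on $\varepsilon$. If $\mathbb E_1|\log B(Y)|<\infty$, then*

$$\limsup_{\varepsilon\to0}\ \mathcal I/\varepsilon\le1-\mathbb E_0B(Y)+\mathbb E_1\log B(Y).$$

*Proof.* We have $\Lambda(0,\cdot)=(1-\varepsilon+\varepsilon B)^{-1}$ and $\Lambda(1,\cdot)\le B/(1-\varepsilon)$. The function $\varepsilon^{-1}\log(1-\varepsilon+\varepsilon B)$ converges to $B-1$ and is at least $-2$ for $\varepsilon\le1/2$. Fatou's lemma gives the claim. ∎

**Theorem 3.4 (Safe weights).** *Let $1\le\rho\le d$, and let a dynamic weight satisfy Assumption 1. Consider the following statements.*

1. *Condition $(H_\rho)$ holds.*
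2. *$\mathbb ER_v(Z)\le1$ for every $v\in\mathbb R^d$ and every $Z$ with law in $\mathcal P_\rho$.*
3. *In every problem with errors in $\mathcal P_\rho$, and at every $\vartheta$,*
$$\mathbb E_\vartheta[1/\Lambda(\vartheta,Y)]\le1\quad\text{and}\quad\mathbb E_\vartheta\log\Lambda(\vartheta,Y)\ge0.$$
4. *The weight is $\rho$-safe.*

*Each statement implies the next. For integer $\rho$, all four are equivalent.*

*Proof.* Assume statement 1. If $\rho\le2$ and $m(s_0)>0$, then $-f'(s)\ge m(s_0)s^{-\rho/2}$ for $s\ge s_0$, which contradicts $f>0$. In this case $f$ is constant and statement 2 is trivial.

If $\rho>2$, the monotonicity of $m$ gives, for all $s,t>0$,

$$f(t)-f(s)=-\int_s^t m(x)x^{-a-1}dx\le\frac{m(s)}a\,(t^{-a}-s^{-a}).$$

Dividing by $f(s)$ yields, almost surely for $Z$ of type (E) or (S),

$$R_v(Z)-1\le\frac1a\,\varphi'(S)\,S\left(\frac{\|Z\|^{\rho-2}}{\|Z+v\|^{\rho-2}}-1\right).$$

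Theorem 3.2 with $h=\varphi'$ proves statement 2 for both types, and hence for their mixtures. Statement 3 follows from (2) and $\log\Lambda\ge1-1/\Lambda$. Integrating over the prior gives statement 4.

Now let $\rho$ be an integer and assume statement 4. Take a subspace of dimension $\rho$ and a vector $v\neq0$ in it. Let $Z$ and $W$ be uniform on centred spheres in that subspace. We use Lemma 3.3 with $\widetilde{\mathcal G}(0)=v$ and $\widetilde{\mathcal G}(1)=0$, and with errors $Z$ at $0$ and $W$ at $1$. Then $\mathbb E_0B=\mathbb ER_v(Z)$. Concavity and symmetry give

$$\mathbb E_1\log B=\mathbb E\big[\varphi(\|W-v\|^2)-\varphi(\|W\|^2)\big]\le\|v\|^2\,\mathbb E\varphi'(\|W\|^2).$$

Sending the scale of $W$ to infinity, we conclude that

$$\mathbb ER_v(Z)\le1+c\|v\|^2,\qquad c=\lim_{s\to\infty}\varphi'(s).\tag{8}$$

Suppose $c>0$, and let $Z$ have radius $t>\|v\|$. The event $\langle v,Z\rangle\le-t\|v\|/2$ has positive probability independent of $t$. On it, $R_v(Z)\ge\exp(c\|v\|(t-\|v\|))$. This contradicts (8) for large $t$, so $c=0$.

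Finally, let $Z$ have radius $\sqrt s$, where $\varphi$ is $C^2$ near $s$. Taylor expansion and isotropy give, as $v\to0$,

$$\mathbb ER_v(Z)=1+\frac{\|v\|^2}{2\rho}\,\mathbb E\frac{\Delta F}{F}(Z)+o(\|v\|^2).\tag{9}$$

Together, (1), (8) and (9) give $(H_\rho)$. ∎

Statement 3 does not require the true parameter to be drawn from the prior. It says that the prior-to-posterior ratio is an e-value. This is familiar for a correctly specified Bayesian posterior (Grünwald, 2023, Example 1), and it has the same consequence here.

**Corollary 3.5 (Coverage).** *Assume $(H_\rho)$ and Assumption 1, and let the errors lie in $\mathcal P_\rho$. For $\alpha\in(0,1)$, the set $\{\vartheta:\Lambda(\vartheta,Y)>\alpha\}$ has posterior mass at least $1-\alpha$. It also has coverage at least $1-\alpha$ at every true parameter.*

*Proof.* Its complement has posterior mass $\int\Lambda\mathbf 1\{\Lambda\le\alpha\}\,d\pi_0\le\alpha$. Coverage follows from Markov's inequality for $1/\Lambda$. ∎

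### 3.3 The critical dimension

For $\rho\le2$, only the zero loss satisfies $(H_\rho)$. The obstruction extends to all updating rules. It persists for a fixed prior and surrogate, with Gaussian errors whose variance does not depend on $\vartheta$.

**Theorem 3.6 (Critical dimension).** *Fix $\pi_0$ and a bounded $\widetilde{\mathcal G}$ that is not $\pi_0$-almost surely constant. Let $\mathcal I_\sigma$ denote the gain under errors $\mathcal N(0,\sigma^2\mathrm{Id})$.*

1. *If $d\le2$, any updating rule with $\mathcal I_\sigma\ge0$ for all $\sigma\ge1$ has $\Lambda=1$ almost everywhere.*
2. *If $d\ge3$, there is a dynamic WCE posterior with $\mathcal I_\sigma>0$ for all $\sigma>0$.*

*Proof.* The first part follows the idea of Blyth's (1951) method. Put

$$g_\sigma(\vartheta,y)=e^{-Q(y,\vartheta)/2\sigma^2},\qquad \bar g_\sigma(y)=\int g_\sigma\,d\pi_0\le1,\qquad \delta=\sqrt\Lambda-1 .$$

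Double integrals are taken with respect to $\pi_0\otimes dy$. We have $\log\Lambda\le2\delta$, and $\int\delta^2d\pi_0=-2\int\delta\,d\pi_0\le2$ for each $y$. Hence $\mathcal I_\sigma\ge0$ implies

$$\iint\delta^2\,\bar g_\sigma\le2\iint\delta\,(g_\sigma-\bar g_\sigma).\tag{10}$$

Let $L$ be the diameter of the range of $\widetilde{\mathcal G}$. By convexity of the $\chi^2$-divergence,

$$\iint\frac{(g_\sigma-\bar g_\sigma)^2}{\bar g_\sigma}\le(2\pi\sigma^2)^{d/2}\big(e^{L^2/\sigma^2}-1\big)\le C\quad\text{for all }\sigma\ge1,$$

where the last step uses $d\le2$. Cauchy–Schwarz in (10) gives $\iint\delta^2\bar g_\sigma\le4C$. Since $\bar g_\sigma\to1$ pointwise as $\sigma\to\infty$, Fatou's lemma shows that $\delta\in L^2(\pi_0\otimes dy)$.

The functions $g_\sigma-\bar g_\sigma$ are bounded in this space and converge to zero uniformly on bounded sets of $y$. They therefore converge weakly to zero, so the right side of (10) tends to zero. A second application of Fatou's lemma gives $\delta=0$.

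For the second part, take $\beta=1$ and $\varphi(s)=\frac12\log(1+s)$. This loss satisfies Assumption 1 and $(H_3)$. Theorem 3.4 gives $\mathcal I_\sigma\ge\mathbb E[1-1/\Lambda]\ge0$, and $\mathcal I_\sigma=0$ forces $\Lambda=1$ almost everywhere. In that case $\|y-\widetilde{\mathcal G}(\cdot)\|$ is $\pi_0$-almost surely constant for almost every $y$. Taking $d+1$ affinely independent such points makes $\widetilde{\mathcal G}$ almost surely constant, a contradiction. ∎

**Transfer to design choices.** Static weighting does not share the guarantee. The next result includes every tempered posterior, by taking $w\equiv1$.

**Proposition 3.7 (Static weights).** *Let $d\ge1$ and $\beta>0$, and let $w:[0,\infty)\to(0,1]$ be continuous. There is a problem with errors $\mathcal N(0,\sigma^2\mathrm{Id})$, $\sigma\ge1$, in which the static WCE posterior has negative gain.*

*Proof.* Use the prior of Lemma 3.3 on $T=[0,1]$, whose mean is $\varepsilon$. Choose a smooth surrogate with $\widetilde{\mathcal G}(0)=v$ and $\widetilde{\mathcal G}(\varepsilon)=\widetilde{\mathcal G}(1)=0$, where $\|v\|=\sigma\ge2$. Then

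$$\log B(y)=\tfrac\beta2\,w^2(\|y\|^2)\,\big(\sigma^2-2\langle v,y\rangle\big).$$

By symmetry, $\mathbb E_1\log B\le\beta\sigma^2/2$. Under $\vartheta=0$, the event $\|Y\|\le1$ has probability at least $c\sigma^{-d}$, and on it $B\ge e^{c'(\sigma^2-2\sigma)}$. The constants $c,c'>0$ do not depend on $\sigma$. The bound in Lemma 3.3 is therefore negative for large $\sigma$. ∎

## 4 Posterior evaluation

**Parameter tuning.** For the IMQ weight, safety depends on $\beta$ and $q^2$ only through their product.

**Corollary 4.1 (IMQ threshold).** *The dynamic IMQ weight is $\rho$-safe if*

$$\rho\ge4\qquad\text{and}\qquad\beta q^2\le\big(\sqrt\rho+\sqrt{\rho-4}\big)^2.\tag{11}$$

*For integer $\rho$, this condition is also necessary.*

*Proof.* Put $u=s/(q^2+s)$. Then

$$\varphi'=\tfrac\beta2(1-u)^2,\qquad 2s\varphi'=\beta q^2u(1-u),\qquad -2s\varphi''/\varphi'=4u.$$

Hence $(H_\rho)$ reads $\beta q^2u(1-u)+4u\le\rho$, or equivalently

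$$\beta q^2\le\frac\rho u+\frac{\rho-4}{1-u}\quad\text{for all }u\in(0,1).$$

The infimum of the right side is $-\infty$ for $\rho<4$, and $(\sqrt\rho+\sqrt{\rho-4})^2$ otherwise. Theorem 3.4 applies. ∎

In particular, the default $\beta=2$, $q^2=d$ of Reimann et al. (2026b) gives a $d$-safe dynamic update exactly when $d\ge5$.

**Remark 2.** Gaussian errors alone already force dimension four and the leading constant in (11). Take $\rho=d$ and let $Z,W$ be isotropic Gaussians. The derivations of (8) and (9) still apply, because $F$ is bounded below and has bounded derivatives. Safety therefore requires $\mathbb E[(\Delta F/F)(Z)]\le0$ for $Z\sim\mathcal N(0,\sigma^2\mathrm{Id})$.

For $d\le3$, we use $\Delta F/F=O(\|z\|^{-4})$ and $\nabla\log F=O(\|z\|^{-3})$. As $\sigma\to\infty$,

$$(2\pi\sigma^2)^{d/2}\,\mathbb E\frac{\Delta F}F(Z)\to\int\frac{\Delta F}F=\int\|\nabla\log F\|^2>0 .$$

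If instead $\beta q^2\ge(4+\delta)d$ for a fixed $\delta>0$, choose $\sigma^2=q^2/d$. Then $u\to1/2$ in probability as $d\to\infty$, and the expectation is positive for large $d$.

**Weight design.** A safe IMQ weight has $\log\Lambda\le\beta q^2/2<2\rho$ under (11), however accurate the data are. Other safe weights have no such ceiling. We now fix $\beta=1$ and $\rho>2$, and define

$$w_*^2(s)=\begin{cases}1,&s\le\rho-2,\\[2pt] \dfrac{\rho-2}{s}\Big(1+\log\dfrac s{\rho-2}\Big),&s>\rho-2.\end{cases}$$

Its pseudo-likelihood is Gaussian for small residuals and a multiple of the Newtonian kernel $\|z\|^{2-\rho}$ for large ones. For a prior density $p_0$, the posterior score is

$$-\tfrac12\min\big\{1,(\rho-2)/Q\big\}\,\nabla_\vartheta Q+\nabla_\vartheta\log p_0 .$$

A gradient-based sampler thus needs the same surrogate evaluations per step as for the IMQ weight.

**Proposition 4.2 (Largest safe weight).** *The weight $w_*$ satisfies Assumption 1 and $(H_\rho)$. Every other weight with these properties has $\varphi'\le\varphi_*'$, and hence $w\le w_*$.*

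*Proof.* We have $\varphi_*'(s)=\min\{1/2,a/s\}$. On the first piece, $(H_\rho)$ reads $s\le\rho$. On the second it holds with equality.

For any other such weight, concavity and $w\le1$ give $\varphi'\le1/2$. Moreover,

$$f(s)\ge\int_s^\infty m(t)t^{-a-1}dt\ge\frac{m(s)s^{-a}}a=\frac{s\varphi'(s)f(s)}a,$$

so $\varphi'(s)\le a/s$. ∎

**Remark 3.** Safety and global bias robustness are compatible for every $\rho>2$. For $\varepsilon\in(0,1)$, the function $f=(1-\varepsilon)f_*+\varepsilon$ is log-convex and satisfies $(H_\rho)$. Its loss is at most $\log(1/\varepsilon)$, so it also meets the boundedness assumption on the weight in Reimann et al. (2026a, Theorem 3.1).

It remains to determine how much accuracy safety costs. With $v(\vartheta')$ as in (2), let $M_\vartheta(t)=\pi_0\{\vartheta':\|v(\vartheta')\|\le t\}$.

**Assumption 2.** There are $p,L,c_1,c_2>0$ such that $c_1\min\{1,t/L\}^p\le M_\vartheta(t)\le c_2(t/L)^p$ for all $\vartheta\in T$ and $t>0$.

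For example, let $T$ be a cube in $\mathbb R^p$, let the prior density be bounded above and below, and let $\widetilde{\mathcal G}$ be $L$ times a fixed bi-Lipschitz map. Then Assumption 2 holds, and $L$ is the nominal signal-to-noise ratio.

**Proposition 4.3 (Cost of safety).** *Under Assumption 2, the following hold with constants depending only on $d,p,\rho,c_1,c_2$.*

1. *For errors $\mathcal N(0,\sigma^2\mathrm{Id})$ with known $\sigma\le L$, the largest gain of any rule is $p\log(L/\sigma)+O(1)$.*
2. *Let $\rho>p+2$, $P_\vartheta\in\mathcal P_\rho$ and $\tau=\max\{1,\mathbb E_\vartheta\|Z\|\}<\infty$. The weight $w_*$ achieves*
$$\mathbb E_\vartheta\log\Lambda(\vartheta,Y)\ge\max\{0,\ p\log(L/\tau)-C\}.$$
3. *Let $2<\rho\le p+2$. For every weight satisfying Assumption 1 and $(H_\rho)$, we have $\mathcal I_\sigma-p\log(L/\sigma)\to-\infty$ as $L/\sigma\to\infty$.*

*Proof.* (1) The gain is maximised by the true posterior, for which

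$$1/\Lambda=\int\exp\big\{-(2\langle v,Z\rangle+\|v\|^2)/2\sigma^2\big\}\,d\pi_0 .$$

Restricting to $\|v\|\le\sigma$ and applying Jensen's inequality gives $\mathbb E_\vartheta\log\Lambda\le\frac12-\log M_\vartheta(\sigma)$. Conversely,

$$1/\Lambda\le e^{\|Z\|^2/\sigma^2}\int e^{-\|v\|^2/4\sigma^2}d\pi_0\le Ce^{\|Z\|^2/\sigma^2}(\sigma/L)^p .$$

Taking logarithms and expectations gives the matching lower bound.

(2) The function $f_*(\|z\|^2)$ lies between constant multiples of $\max\{1,\|z\|\}^{-2a}$. For $t\ge1$, $\|Z\|\le t$ and $\|v\|>2t$, it follows that $R_v(Z)\le C(t/\|v\|)^{2a}$. For $\|v\|\le2t$ we use $\mathbb ER_v(Z)\le1$. Since $2a>p$, (2) gives

$$\mathbb E_\vartheta\big[\Lambda^{-1}\mathbf 1\{\|Z\|\le t\}\big]\le M_\vartheta(2t)+C\sum_{j\ge1}2^{-2aj}M_\vartheta(2^{j+1}t)\le C(t/L)^p .$$

Let $K$ be the least integer $j\ge0$ with $\|Z\|\le2^j\tau$. Markov's inequality gives $\mathbb EK\le2$. Summing over the values of $K$ gives $\mathbb E_\vartheta[2^{-(p+1)K}\Lambda^{-1}]\le C(\tau/L)^p$. Jensen's inequality now yields the bound $p\log(L/\tau)-C$. The bound $0$ is Theorem 3.4.

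(3) From $0\le\varphi'(s)\le a/s$ and $2a\le p$, we obtain $R_v(Z)\ge(1+\|v\|/\|Z\|)^{-p}$. Hence

$$\frac1\Lambda\ge p\int_0^\infty\frac{M_\vartheta(u\|Z\|)}{(1+u)^{p+1}}\,du\ge c_1p\Big(\frac{\|Z\|}L\Big)^p\int_0^{L/\|Z\|}\frac{u^p\,du}{(1+u)^{p+1}} .$$

Write $Z=\sigma X$ with $X$ standard Gaussian. The logarithm of the last integral is integrable and increases to infinity with $L/\sigma$. Monotone convergence completes the proof. ∎

## 5 The numerical experiment revisited

We report no new simulations. The elliptic test problem of Reimann et al. (2026a) has $d=6$. Even for isotropic errors, (11) requires $\beta q^2\le8+4\sqrt3\approx14.93$. The table sets their NLPD values for the mean GP surrogate beside the least $\rho$ for which $(H_\rho)$ holds.

| Posterior | $\beta q^2$ | Least $\rho$ | Reported NLPD (prior: 1.39) |
|---|---|---|---|
| dynamic, $\beta=1$, tuned | 1.5 | 4 | 1.39 |
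| dynamic, $\beta=1$, default | 3.01 | 4 | 1.39 |
| dynamic, $\beta=2$, default | 6.02 | 4.17 | 1.39 |
| dynamic, $\beta=2$, tuned | 48 | 14.08 | **1.88** |
| regular | – | none | **3.02** |

The two posteriors that lose to the prior are the two in this table that violate $(H_6)$. The agreement is only illustrative, since the surrogate error in that experiment is a fixed function of $\vartheta$ and falls outside our model. Static weights performed best there, which is consistent with Proposition 3.7 being a worst-case statement.

## 6 Discussion, challenges and conclusion

A WCE posterior can be guaranteed not to lose to the prior without any knowledge of the size of the error. Within our error model, it suffices to know how many directions the error occupies. A non-trivial safe weight exists when $\rho>2$, and the IMQ family contains one when $\rho\ge4$. When $\rho>p+2$, safety costs only a constant in log score.

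Some assumption on the error is unavoidable. An unrestricted bias can equal $-\widetilde{\mathcal G}(\vartheta)$, which makes $Y$ independent of $\vartheta$, and then every departure from the prior has negative gain. Our guarantee averages over a centred error, as in Remark 1. It is not a statement about each realised surrogate.

Three questions remain. Necessity of $(H_\rho)$ is proved for integer $\rho$ and uses spherical shells, so the exact condition for Gaussian errors alone is open beyond Remark 2. We do not treat the marginal GP likelihood, whose residual norm depends on the parameter. Finally, $\rho$ is taken as known, and the effect of estimating it from held-out surrogate residuals remains to be analysed.

## References

- Blyth, C. R. (1951). On minimax statistical decision procedures and their admissibility. *Annals of Mathematical Statistics*, 22.
- Bock, M. E. (1975). Minimax estimators of the mean of a multivariate normal distribution. *Annals of Statistics*, 3.
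- Dey, N., Martin, R. and Williams, J. P. (2024). Generalized universal inference on risk minimizers. arXiv:2402.00202.
- Duran-Martin, G. et al. (2024). Outlier-robust Kalman filtering through generalised Bayes. *International Conference on Machine Learning*.
- George, E. I., Liang, F. and Xu, X. (2006). Improved minimax predictive densities under Kullback–Leibler loss. *Annals of Statistics*, 34.
- Grünwald, P. D. (2023). The e-posterior. *Philosophical Transactions of the Royal Society A*, 381.
- Grünwald, P. D. and Halpern, J. Y. (2004). When ignorance is bliss. *Uncertainty in Artificial Intelligence*.
- Koning, N. W. (2023). Measuring evidence against exchangeability and group invariance with e-values. arXiv:2310.01153.
- Reimann, H., Urbainczyk, S., Latz, J. and Teckentrup, A. L. (2026a). Mitigating surrogate model error in inverse problems via generalised Bayesian inference. arXiv:2611.37411.
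- Reimann, H., Klaus, A. and Reich, S. (2026b). Weighted likelihoods complement particle filter practice to account for observation noise misspecification. arXiv:2612.26349.
- Schneider, F. and Helin, T. (2026). Optimal approximation error approach in Bayesian inverse problems. arXiv:2610.38434.
- Stein, C. M. (1981). Estimation of the mean of a multivariate normal distribution. *Annals of Statistics*, 9.
- van Erven, T., Grünwald, P. D., Mehta, N. A., Reid, M. D. and Williamson, R. C. (2015). Fast rates in statistical and online learning. *Journal of Machine Learning Research*, 16.
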